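# On the Divergence of Two-Link Manipulators under Classical PID with Small Integral Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical PID control can regulate a robot manipulator on a region that grows without bound as the integral gain decreases. We show that, for a physical arm, this region need not be the whole state space, or even most of it. We consider the planar two-link arm with a sufficiently light, unbalanced forearm. Both joints use the same gains $(k_p,k_i,k_d)$, and the shoulder damping ratio lies in a prescribed compact subset of $(1/\sqrt2,\infty)$. For every sufficiently small $k_i>0$, the position error is unbounded for all initial states near a large elbow step, apart from a set of exponentially small measure. Moreover, any prescribed fraction less than one of every sufficiently large ball of initial states diverges, provided the forearm is light enough and $k_i$ is small enough. The cause is that centrifugal force acts on the elbow like static friction and produces a hunting cycle of growing amplitude.

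## 1. Introduction

Industrial robots are commonly positioned by proportional-integral-derivative (PID) loops. The controller needs no model, and its integral term removes the offset caused by an unknown load. It is natural to ask how far its success can be guaranteed. For second-order uncertain systems with global derivative bounds, explicit and even exact regions of globally regulating gains are known (Zhao and Guo, 2017; Zhao, Zhu and Guo, 2026b). Manipulators fall outside these classes, because centrifugal forces are quadratic in the velocity.

For manipulators, PD control with gravity compensation is globally stabilizing (Takegaki and Arimoto, 1981). With linear integral action, the classical results are local or semiglobal (Arimoto and Miyazaki, 1984; Ortega, Loría and Kelly, 1995; Alvarez-Ramirez, Cervantes and Kelly, 2000). Global results were obtained by limiting the integrated signal (Kelly, 1998; Gorez, 1999) or by switching the integrator on after a delay (Loría, Lefeber and Nijmeijer, 2000). These works do not decide whether the bounded region in the semiglobal theorems reflects the dynamics or only the method of proof.

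The closest earlier work is that of Zhao, Zhu and Guo (2026a). They prove global regulation for one degree of freedom. For two or more, they construct an Euler–Lagrange system that no scalar gain triple regulates globally. Its inertia depends on the Euclidean norm of $(q_1,q_2)$, so it is not the inertia of a revolute arm. For positive gains, the obstruction they exhibit is a circular periodic orbit, which is a set of measure zero. Their example raises two questions. Does the failure occur for an actual arm under the usual semiglobal tuning? Does it affect a substantial set of initial states?

This paper answers both questions affirmatively for the planar two-link arm with a light, unbalanced forearm. We first fix the arm and a well-damped PD pair. Then *every* sufficiently small integral gain produces unbounded errors from most large initial states. These tunings are therefore neither global nor almost global.

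The mechanism is a cycle with three parts.

1. While the shoulder turns fast, centrifugal force holds the forearm outstretched, with a nonzero elbow error. The elbow integrator winds up.
2. The shoulder slows down and the elbow is released. It makes a large excursion and returns slowly, and its return excites the shoulder again.
3. The elbow's motion decays slightly faster than the shoulder's, so the elbow is caught again, with a nonzero error.

Parts 2 and 3 lose a bounded factor of amplitude. The gain in part 1 tends to infinity with the amplitude, because centrifugal force is quadratic while the controller is linear.

Hunting caused by static friction and integral action is classical (Armstrong and Amin, 1996; see Bisoffi et al., 2018, for pure Coulomb friction). Our arm has no friction. We use averaging by invariant measures, as in Artstein and Vigodner (1996). Lemmas 1 and 2 follow the pattern of the theory of separatrix crossing (Neishtadt, 2017). The main theorem of that paper treats one crossing with nonzero energy flux. Here there are infinitely many crossings, and the flux at the decisive one may vanish, so we prove the required estimates directly.

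### Notation

The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Lebesgue measure of a set. For a $2\pi$-periodic function $f$, the mean is $\overline f$ and the derivative is $f'$. Dots are time derivatives, taken almost everywhere when necessary. We write $s_+=\max(s,0)$. The positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

## 2. Problem Formulation

Consider the planar two-link arm
$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau,\qquad q\in\mathbb R^2, \tag{1}$$
with shoulder angle $q_1$, elbow angle $q_2$ and
$$M(q)=a\begin{bmatrix}1+2\varepsilon b\cos q_2&\varepsilon(1+b\cos q_2)\\ \varepsilon(1+b\cos q_2)&\varepsilon\end{bmatrix}. \tag{2}$$
The matrix $C$ is given by the Christoffel symbols of $M$. The gravity torque $g$ is the gradient of a smooth periodic potential and may be zero.

Let $I_j$ be the moment of inertia of link $j$ about its own joint, and $l_1$ the length of the first link. Let $m_2$ be the mass of the forearm and $r_2$ the distance from the elbow to its center of mass. Then
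$$a=I_1+I_2+m_2l_1^2,\qquad \varepsilon=I_2/a,\qquad b=m_2l_1r_2/I_2 .$$
Reducing the density of the forearm keeps $b$ fixed and sends $\varepsilon$ to zero. For uniform rods of equal length, $b=3/2$. The arm satisfies all the structural assumptions of Zhao, Zhu and Guo (2026a). As in that paper, angles are real numbers and are not reduced modulo $2\pi$.

For a setpoint $q_d$, put $e=q_d-q$ and apply the controller
$$\tau=k_i\xi+k_pe+k_d\dot e,\qquad \dot\xi=e. \tag{3}$$
Throughout, we fix $b>0$ and a compact set $\mathcal Z\subset(1/\sqrt2,\infty)$.

**Assumption 1.** The gains $k_p,k_d$ are positive, and the shoulder damping ratio satisfies
$$\zeta:=\frac{k_d}{2\sqrt{ak_p}}\in\mathcal Z. \tag{4}$$

We describe the state by $(k_i\xi,e,\dot e)\in\mathbb R^6$, so that the integrator is represented by the torque it produces. Let $\mathbb B_R$ be the ball of radius $R$ about the origin in these coordinates.

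**Definition 1.** The *divergent set* $\mathcal D$ consists of the initial states for which $\limsup_{t\to\infty}|e(t)|=\infty$.

Global regulation requires $\mathcal D=\emptyset$. Regulation from almost every initial state requires $|\mathcal D|=0$.

## 3. The Main Results

### 3.1 Divergence near large elbow steps

The state $\xi=0$, $e=(0,R)$, $\dot e=0$ is called the *elbow step* of size $R$.

**Theorem 1.** There is $\varepsilon_0=\varepsilon_0(b,\mathcal Z)>0$ with the following property. For every arm (1)–(2) with $0<\varepsilon\le\varepsilon_0$ and all $k_p,k_d$ satisfying Assumption 1, there is $k_i^*>0$ such that every $k_i\in(0,k_i^*)$ and every setpoint give $|\mathcal D|=\infty$.

More precisely, for each such closed loop there is $c>0$ such that, for all large $|R|$, the states within distance $1$ of the elbow step of size $R$ belong to $\mathcal D$, except for a set of measure at most $e^{-c|R|}$.

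**Remark 1.** Small $k_i$ is the tuning of the semiglobal theory. We recall the classical argument. Suppose $k_p=k_1+k_2$ with $k_1>0$ and $k_2>L_g:=\sup\|Dg\|$. Put $\kappa=k_i/k_1$ and $\tilde\xi=\xi-g(q_d)/k_i$. Let $\Psi$ be the potential minus its first-order Taylor polynomial at $q_d$. The function
$$V=\tfrac12\dot e^\top M\dot e+\Psi+\tfrac12(k_2+\kappa k_d)|e|^2+\tfrac12k_1|e+\kappa\tilde\xi|^2+\kappa e^\top M\dot e$$
satisfies
$$\dot V\le-\big(k_d-C\kappa(1+|e|)\big)|\dot e|^2-\kappa(k_2-L_g)|e|^2 .$$
Hence any given ball $\mathbb B_R$ is regulated once $k_i$ is small. Theorem 1 shows that no other Lyapunov function can make this conclusion global. If $b=0$, the term containing $|e||\dot e|^2$ is absent and the argument is global, so the assumption $b\ne0$ is necessary.

### 3.2 Divergence from most large initial states

**Theorem 2.** For every $\alpha>0$ there is $\varepsilon_1=\varepsilon_1(b,\mathcal Z,\alpha)>0$ with the following property. For every arm (1)–(2) with $0<\varepsilon\le\varepsilon_1$ and all $k_p,k_d$ satisfying Assumption 1, there is $k_i^*>0$ such that, for every $k_i\in(0,k_i^*)$ and every setpoint,
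$$\liminf_{R\to\infty}\frac{|\mathcal D\cap\mathbb B_R|}{|\mathbb B_R|}\ge1-\alpha .$$

**Remark 2.** For $k_p>L_g$, the limits $k_i\to0$ and $R\to\infty$ therefore do not commute. The regulated fraction of $\mathbb B_R$ tends to $1$ if $k_i\to0$ first. Its upper limit is at most $\alpha$ if $R\to\infty$ first.

**Remark 3.** The theorems do not say that every gain triple fails for this arm. They do not cover unequal gains at the two joints. We also do not estimate how large $R$ must be. The proof suggests values far outside any operating range, so the result limits what can be guaranteed and does not predict failures in ordinary use.

## 4. Proof of the Main Results

### 4.1 Proof of Theorem 1

The proof has seven steps and uses three lemmas, which follow it.

In Steps 2–5 and Lemma 3, constants in estimates for limit solutions depend only on $b$ and $\mathcal Z$, and also on $K$ in Claim B. We take $\varepsilon$ small in terms of these constants, and then the normalized integral gain $\nu$ small in terms of $\varepsilon$. There, $o(1)$ refers to $\nu\to0$. Elsewhere, constants may depend on all fixed parameters, but not on the amplitude $R$.

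*Step 1: The elbow as a pendulum.*

Measure time in units of $a/k_d$ and torque in units of $k_d^2/a$. Then
$$a=k_d=1,\qquad k_p=k,\qquad k_i=k\nu,$$
where $k=1/(4\zeta^2)$ lies in a compact subset of $(0,1/2)$ and $\nu$ is proportional to the original $k_i$.

Write $\varphi$ for the elbow angle. From now on, write $q$ for $q-q_d$ and $\xi$ for $-\xi$, so that $\dot\xi=q$. Put
$$F=-k(q+\nu\xi),\qquad d=-\nu q,\qquad u=F-\dot q-g .$$
With $m_0=1-2\varepsilon b$, define the following functions of $\varphi$:
$$m=1+2\varepsilon b\cos\varphi,\quad A=\frac{\varepsilon(1+b\cos\varphi)}m,\quad \varrho=1-\frac{mA^2}\varepsilon,\quad W=\frac{2b(1+\cos\varphi)}{mm_0}.$$
Then $\varrho=1+O(\varepsilon)$, $\overline A=\varepsilon+O(\varepsilon^2)$ and $1/m=1/m_0-\varepsilon W$.

We use the state $z=(\xi,q,p,v)$, where $v=\dot q_2$ and $p=m(\dot q_1+Av)$ is the shoulder momentum. Set
$$\eta=\varrho v^2-p^2W .$$
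The kinetic energy is $T=p^2/(2m_0)+\varepsilon\eta/2$, and (1) gives
$$\begin{aligned}
\dot q_1&=p/m-Av, & \varrho\dot v&=\tfrac12(p^2W'-\varrho'v^2)+(u_2-Au_1)/\varepsilon,\\
\dot p&=u_1, & \tfrac\varepsilon2\dot\eta&=v(u_2-Au_1)-\varepsilon pWu_1 .
\end{aligned}\tag{5}$$
For frozen $p\neq0$ and $u=0$, the elbow is a pendulum with a saddle at the folded position $\varphi=\pi$. It rotates if $\eta>0$ and oscillates about the outstretched position if $\eta<0$. Let $y\in[-\pi,\pi)$ denote $\varphi-\pi$ modulo $2\pi$.

The derivative of $T+|F|^2/(2k)$ is $F\cdot d-|\dot q|^2-g\cdot\dot q$. Hence solutions are complete and $1+|z|$ grows at most exponentially. In the coordinates $(\xi,q,M\dot q)$, the vector field has divergence $-\operatorname{tr}M^{-1}$. Its flow $\Phi_t$ therefore satisfies
$$|\Phi_t^{-1}X|\le Ce^{Ct}|X|\qquad(t\ge0). \tag{6}$$

We shall discard solutions that linger near the saddle. Let $\mathcal B(R,N)$ be the set of states whose solutions satisfy, for $0\le t\le1/N$,
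$$|z|\le NR,\qquad |p|\ge R/N,\qquad |v|\le3\sqrt b\,|p|,\qquad |y|\le1/2 .$$
This set increases with $N$. By Lemma 1, its measure is exponentially small in $R$.

*Step 2: Motions of large amplitude.*

Let $R_j\to\infty$, and let $z_j$ be solutions with $|z_j(0)|=O(R_j)$. By (5), the functions $(\xi_j,q_j,p_j)/R_j$ and $\eta_j/R_j^2$ are uniformly Lipschitz on bounded intervals. A subsequential limit is called a *limit solution* and is denoted by $(\xi,q,p,\eta)$. It is *regular* if, for each $N$, the solution $z_j$ avoids $\mathcal B(R_j,N)$ on $[0,N]$ for all large $j$. Put $\Omega=\dot q_2$.

Along a further subsequence, $(\varphi_j,v_j/R_j)$ generates a Young measure. That is, for continuous $f$, the functions $f(\varphi_j,v_j/R_j)$ converge weakly to the mean $\langle f\rangle$ under a time-dependent probability measure. This measure is supported on $\varrho v^2-p^2W=\eta$. It is invariant under the frozen pendulum: for smooth $f$, the quantity $R_j^{-1}\frac d{dt}f(\varphi_j,v_j/R_j)$ tends weakly to zero, and it differs by $O(1/R_j)$ from the derivative of $f$ along the frozen flow.

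Consequently $\langle f(\varphi)v\rangle=\overline f\,\Omega$, and $\Omega=0$ almost everywhere on $\{\eta\le0\}$. If $\eta=0$ and $p\ne0$, the measure is concentrated at the saddle. Passing to the limit gives
$$\begin{gathered}
\dot p=F_1-\dot q_1,\qquad \dot F=k(d-\dot q),\qquad \dot d=-\nu\dot q,\\
p-\dot q_1=\overline A\,\Omega+O(\varepsilon|p|),\qquad \tfrac d{dt}\big(T+|F|^2/(2k)\big)\le F\cdot d .
\end{gathered}\tag{7}$$
If $\eta<0$ and $|F_1|\le2|p|$, then
$$\tfrac\varepsilon2\dot\eta=-\langle(1+A^2)v^2\rangle-\varepsilon p\langle W(F_1-p/m)\rangle\le-\langle v^2\rangle+4\varepsilon(\langle\varrho v^2\rangle-\eta)\le4\varepsilon|\eta| . \tag{8}$$

On an interval where $\eta>0$, the elbow *rotates* in a fixed direction $\varsigma=\pm1$. Regard $v=\varsigma\sqrt{(\eta+p^2W)/\varrho}$ as a function of $\varphi$, so that $1/\Omega=\overline{1/v}$. Put $B=A+\varepsilon pW/v$ and $\beta=\overline B$. Let $v_0,B_0,\beta_0$ be the values at $\eta=0$, with $B_0=A$ if $p=0$. Define
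$$U=\overline{\varrho|v-v_0|},\qquad \Theta_\varsigma=\varsigma\Big[F_2-\beta_0(F_1-p/m_0)-\overline{(1+B_0^2)v_0}\Big], \tag{9}$$
and set $U=0$ where $\eta\le0$. Thus $U$ is the action in excess of the separatrix, and $\Theta_\varsigma$ is the mean torque along the separatrix.

Averaging (5) gives
$$\dot q_1=p/m_0-\beta\Omega,\qquad \frac{\varepsilon\dot\eta}{2\Omega}=F_2-\beta(F_1-p/m_0)-\overline{(1+B^2)v}.$$
Since $\partial_\eta U=1/(2|\Omega|)$ and $\varepsilon\,\partial_pU=\varsigma(\beta-\beta_0)$, we obtain
$$\varepsilon\dot U=\Theta_\varsigma-\varsigma\,\overline{(1+B^2)v-(1+B_0^2)v_0}+\varsigma\beta(\beta-\beta_0)\Omega .$$
Here $B,B_0=O(\varepsilon)$. Also $|v|\ge c\sqrt W\max|v|$, which implies $|B-B_0|\max|v|\le C\varepsilon|v-v_0|$. Therefore, during rotation,
$$\varepsilon\dot U=\Theta_\varsigma-(1+O(\varepsilon))U,\qquad \dot q_1=p/m_0-\beta_0\Omega+O(\varepsilon U). \tag{10}$$
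In particular, rotation in direction $\varsigma$ cannot end while $\Theta_\varsigma>0$ and cannot begin while $\Theta_\varsigma<0$.

Put $\sigma=4\sqrt b/\pi$, so that $\overline{|v_0|}=(\sigma+O(\varepsilon))|p|$. From (9) and $\min|v|\le|\Omega|\le\overline{|v|}$,
$$\begin{gathered}
\Theta_\varsigma=\varsigma F_2-\sigma|p|+O(\varepsilon)(|p|+|F_1|),\\
(1-C\varepsilon)U\le|\Omega|\le(1+C\varepsilon)(U+\sigma|p|).
\end{gathered}\tag{11}$$

Finally, for $\varsigma=+1$ define $I=\varepsilon\overline{\varrho v}+\overline Ap$ and $G=F_2-\Omega-\dot I$. Differentiating $I$ gives $\dot T=\dot q_1\dot p+\Omega\dot I$. The power balance and Jensen's inequality give $\dot T\le F\cdot\dot q-|\dot q|^2$. These two facts give the sign of $G$, and (10) gives its size:
$$G\ge0,\qquad G=\overline v-\Omega+O(\varepsilon)(U+|p|+|F_1|). \tag{12}$$
All these relations have mirror images under $z\mapsto-z$.

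*Step 3: Slow variables and a priori bounds.*

Let $-\lambda$ and $-\lambda_0$ be the roots near zero of $s^3+s^2+ks+k\nu$ and $s^2+ks+k\nu$, respectively. Both $\lambda$ and $\lambda_0$ equal $\nu+O(\nu^2)$, and
$$\lambda_0-\lambda=(1+o(1))\nu^3/k .$$
Define
$$D=d_1-\frac\lambda kF_1+\frac{\lambda^2}kp,\qquad x=(p-D,\;F_1-D).$$
By (7),
$$\dot D=-\lambda D+\frac{\lambda^3}k\big(\overline A\,\Omega+O(\varepsilon|p|)\big). \tag{13}$$
To leading order, $x$ solves a linear system with characteristic polynomial $s^2+s+k$. Since $k<1/2$, both roots have real part less than $-k$. Hence there are a norm and a constant $\rho\in(k,1/2)$ such that
$$\tfrac d{dt}\|x\|\le-\rho\|x\|+C\varepsilon(|D|+|\Omega|). \tag{14}$$
During positive rotation, the variable $E=d_2-\lambda_0F_2/k+\lambda_0^2I/k$ satisfies
$$\dot E=-\lambda_0E+\frac{\lambda_0^3}kI-\frac{\lambda_0^2}kG . \tag{15}$$

Choose $c_0$ so that $\|x\|<c_0|D|$ implies $p\ne0$ and $|F_1|\le2|p|$. Call a limit solution *locked* when
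$$\eta<0\quad\text{and}\quad\|x\|<c_0|D| .$$
By (8), (13) and (14), a locked limit solution remains locked forever, with $q_2$ constant.

Next put $h=|F_2|+|d_2|+\sigma|D|$. Fix $k'\in(k,\rho)$ and let $\tilde h=h+K_0e^{-k't}$ with $K_0\ge0$. For a large constant $C_1$, the inequalities
$$\|x\|\le C_1\varepsilon\tilde h,\qquad U-|F_2|\le C_1\varepsilon\tilde h$$
hold for all $t$ if they hold at $t=0$.

Indeed, while they hold, (11) gives $|\Omega|\le|F_2|+\sigma|D|+CC_1\varepsilon\tilde h$. Hence $|\dot h|\le kh+CC_1\varepsilon\tilde h$, and $\tilde h$ decays at a rate at most $(k'+\rho)/2$. The first inequality is then preserved by (14). The second is preserved because, where $U>0$,
$$\varepsilon\tfrac d{dt}(U-|F_2|)\le-(U-|F_2|)+C\varepsilon\tilde h .$$

Once $K_0e^{-k't}\le h$, this inequality also persists. From then on we call the solution *settled*, and we have
$$\begin{gathered}
\|x\|\le C\varepsilon h,\qquad U\le2h,\qquad|\dot h|\le h/2,\\
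|\Omega|\le|F_2|+\sigma|D|+C\varepsilon h,\qquad \Theta_\varsigma=\varsigma F_2-\sigma|D|+O(\varepsilon h).
\end{gathered}\tag{16}$$
If (10) has held with the same $\varsigma$ for a time $\sqrt\varepsilon$, integrating it gives
$$U=\varsigma F_2-\sigma|D|+O(\varepsilon h). \tag{17}$$
In particular, rotation in direction $\varsigma$ cannot last for a time $\sqrt\varepsilon$ while $\Theta_\varsigma\le-ch$.

*Step 4: Two criteria for locking.*

Consider a regular, settled limit solution, and put $L=\log^2(1/\nu)$. Lemma 2 says that $\eta$ cannot vanish throughout an interval on which $p\ne0$, $|F_1|\le2|p|$ and $\Theta_+\Theta_-\ne0$.

**Claim A.** Suppose that $|F_2|\ge2(|d_2|+\sigma|D|)$, $|D|\ge\nu^4$ and $h\le1/\nu$ on an interval of length $2L$. Then the solution is locked at the end of the interval.

To prove this, let $\varsigma=\operatorname{sgn}F_2$. Then $\Theta_\varsigma\ge|F_2|/3$ and $\Theta_{-\varsigma}\le-|F_2|/2$. So rotation in direction $-\varsigma$ is over after one time unit.

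If rotation in direction $\varsigma$ occurred in the first half of the interval, it would continue to the end. By (7), (11) and (17), we would then have $\frac d{dt}|F_2|\le-k|F_2|/3$ for a time $L-1$. This is incompatible with $\sigma\nu^4\le|F_2|\le1/\nu$.

Thus $\eta\le0$ on the first half, after the first time unit. By (14), $\|x\|<c_0|D|$ near the midpoint. Lemma 2 gives $\eta<0$ at some such time, which proves the claim.

**Claim B.** Fix $K\ge1$, and suppose $0<h\le K|D|$ at a time $t_4$. Then there is a finite $t_5\ge t_4$ such that the solution is locked for $t>t_5$, while $\eta\ge0$ and $h\le C|D|$ on $[t_4,t_5)$. If $t_5>t_4+1$, then $F_2$ has a constant sign $\varsigma$ on $[t_4,t_5]$, and (10) holds with this $\varsigma$ almost everywhere on $[t_4+1,t_5]$.

Let $t_5=\inf\{t\ge t_4:\eta(t)<0\}$. We work on the maximal initial part of $[t_4,t_5]$ on which $h\le K'|D|$, where $K'=3K+2\sigma+7$. There $\|x\|<c_0|D|$. So it suffices to show that this part is all of $[t_4,t_5]$ and is bounded. On $[t_4,t_4+1]$ we have $h\le2K|D|$, and we may assume $t_5>t_4+1$.

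Where $|F_2|\le\sigma|D|/2$, both $\Theta_\pm$ are at most $-c|D|$. This cannot last for a time $2\sqrt\varepsilon$, since rotation would end and Lemma 2 would force $\eta<0$. As $|\dot F_2|\le C|D|$, it follows that $|F_2|\ge\sigma|D|/4$ throughout. By symmetry, assume $F_2>0$. Then $\Theta_-<0$, and there is no negative rotation after $t_4+\sqrt\varepsilon$.

On an interval where $\Theta_+>0$, the zeros of $\eta$ form an initial segment. On one where $\Theta_+<0$, they form a final segment. By Lemma 2 these segments are degenerate. Hence $\Theta_+=0$ at almost every zero of $\eta$. Consequently (10), (15) and the expansion in (12) hold almost everywhere.

The function $v$ is nonconstant, and $\Omega$ is its harmonic mean. By compactness, $\overline v-\Omega\ge c|p|$ when $U\le C|p|$, uniformly for small $\varepsilon$. Thus $G\ge c|D|$, and (13) and (15) yield
$$\frac d{dt}\frac E{|D|}\le C\nu^3-c\nu^2\le-\frac c2\nu^2 .$$

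We now close the bound on $h$. Since $E=d_2+O(\nu|D|)$, we have $d_2\le(K+2)|D|$. The ratio $d_2/|D|$ changes at rate $O(\nu)$. To reach $-(K+2)$, it would have to stay below $-K$ for a time $c/\nu$. During that time $\dot F_2\le-kK|D|$, contradicting $F_2>0$.

By (17), $\dot F_2\le-k|D|/2$ whenever $F_2$ has exceeded $(2K+\sigma+3)|D|$ for a time $\sqrt\varepsilon$. Hence $F_2\le(2K+\sigma+4)|D|$.

Together these bounds give $h\le(K'-1)|D|$, so the estimates hold up to $t_5$. The bounded ratio $E/|D|$ cannot decrease at a fixed rate forever, so $t_5<\infty$. This proves Claim B.

*Step 5: A released elbow is locked again.*

Let
$$\Sigma=\{z:\ \xi_1=q_1=p=v=0,\ \ 0\le q_2\le1,\ \ q_2+\nu\xi_2=1\}.$$
Consider a regular limit solution that starts in $\Sigma$, with $\eta(0)=0$, and rotates negatively just after $t=0$. We show that *it is eventually locked with $q_2\ne0$*. It is settled from the start, with $K_0=0$, and $F_2(0)=-k$.

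**(a) The outward swing.** Put $S=\nu^2\xi_2=d_2-\nu F_2/k$. Then
$$0\le S(0)\le\nu,\qquad \dot S=-\nu S-\nu^2F_2/k .$$
Let $t_1$ be the first time at which $F_2=-S/4$. For $t\le\min(t_1,L)$ we have $S\asymp S(0)+\nu^2\int_0^t|F_2|$, and (13) gives
$$|D|\le C\varepsilon\nu^3\int_0^th\le C\varepsilon\nu S .$$
Hence $h\le C|F_2|$, $|p|\le C\varepsilon|F_2|$ and $\Theta_->0$, so the rotation continues. By (17), $\dot F_2\ge k|F_2|/2$ after time $\sqrt\varepsilon$. Also $|\dot F_2|\le C|F_2|$. It follows that
$$t_1\le C\log(1/\nu),\qquad \int_0^{t_1}|F_2|\asymp1,\qquad \int_0^{t_1}\Omega=-1+o(1),$$
the last relation coming from $\Omega=d_2-\dot F_2/k$. Using (13) again,
$$c\nu^2\le d_2(t_1)\le C\nu,\qquad D(t_1)=-(1+O(\varepsilon))\,\varepsilon\nu^3/k . \tag{18}$$

**(b) The reversal.** The following statements hold as long as $\sigma|D|\le d_2/10$.

When $|F_2|\le d_2/2$, (16) gives $\dot F_2\ge kd_2/3$ and $|\dot d_2|\le\nu d_2$. So $F_2$ reaches $d_2/2$ at a time $t_2\le t_1+C$ and stays above that level. When $F_2\ge d_2/4$, we have $\Theta_+\ge F_2/2$ and $\Theta_-\le-F_2/2$. The rise from $d_2/4$ to $d_2/2$ takes a time at least $c$. Therefore $\Omega\ge0$ after $t_2$, and positive rotation, once begun, continues.

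On $[t_1,t_2+5L]$ we thus have $h\le CLd_2$, and $d_2$ and $D$ change by factors $1+o(1)$. If the solution locks during this interval, we are done, since $d_2\ne0$.

Suppose it does not. Without rotation, $\dot F_2=kd_2$, so Claim A forces rotation to begin by time $t_2+2L+C$. A second application of Claim A gives a time $t_3\le t_2+5L$, at least one unit later, at which $F_2\le3d_2$.

**(c) The slow return.** After $t_3$, as long as $\sigma|D|\le d_2/10$, part (b) and (17) give
$$d_2/2\le F_2\le3d_2,\qquad \Omega\asymp d_2,\qquad E=(1+o(1))d_2>0 .$$
Also $0\le G\le C(|D|+\varepsilon d_2)$, by (11) and (12). The ratio $\vartheta=D/E$ satisfies
$$\dot\vartheta=\Big[\lambda_0-\lambda+O(\varepsilon\nu^3)+\frac{\lambda_0^2G}{kE}\Big]\vartheta+\frac{\lambda^3}k\Big(\frac{\overline A\,\Omega}E+O(\varepsilon^2)\Big).$$
The bracket lies between $0$ and $C\nu^2(\varepsilon+|\vartheta|)$. The last term is at least $c\varepsilon\nu^3$. By (18), $\vartheta(t_3)\ge-C\varepsilon\nu$. While this lower bound holds,
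$$\dot\vartheta\ge c\varepsilon\nu^3-C\varepsilon^2\nu^3\ge c\varepsilon\nu^3/2 .$$
So $\vartheta$ increases until $\sigma D=d_2/10>0$, at a finite time $t_4$.

**(d) The capture.** At $t_4$ we have $h\le41\sigma D$. By Claim B, the solution locks at a finite time $t_5$. Lemma 3 shows that $q_2(t_5)\ne0$.

*Step 6: One cycle of the actual closed loop.*

Let $\mathcal L(R,\delta)$ be the set of states with $\eta>0$ and $vF_2>0$ such that $z/R$ or $-z/R$ is within $\delta$ of $\Sigma$. Let $\mathcal K(R,N)$ be the set of states with
$$|z|\le NR,\qquad\eta\le-R^2/N,\qquad\|x\|\le c_0|D|-R/N,\qquad|q_2|\ge R/N .$$

**(a)** *There are $\delta$ and $N$ such that, for large $R$, every solution starting in $\mathcal L(R,\delta)$ meets $\mathcal K(R,N)\cup\mathcal B(R,N)$ by time $N$.*

Otherwise, take counterexamples with $\delta=1/j$, $N=j$ and $R_j\ge j$. They produce a regular limit solution, which up to sign starts in $\Sigma$. On a short fixed time interval, (5) gives
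$$\tfrac\varepsilon2\dot\eta_j=v_j(u_2-Bu_1)\ge cR_j\sqrt{\eta_j}.$$
So $\sqrt{\eta_j}\ge cR_jt$, and the limit rotates negatively just after $t=0$. By Step 5 it is eventually locked with $q_2\neq0$. Hence $z_j$ meets $\mathcal K(R_j,j)$ before time $j$ for large $j$, a contradiction.

**(b)** *For any $\delta$ and $N$ and all large $R$, every solution starting in $\mathcal K(R,N)$ reaches $\mathcal L(R',\delta)$, for some integer $R'\ge2R$, at a time at most $CR'/R$.*

Let $[0,t_*]$ be the maximal interval on which $\eta\le0$. There $|v|\le C|p||y|$, so the elbow cannot reach the folded position. Hence $q_2=q_2(0)+O(1)$, and $J=\int_{\varphi(0)}^{\varphi(t)}A\,d\varphi$ is bounded. Up to bounded forcing, the variables $X=q_1+J$ and $\hat p=p-J$ satisfy
$$\dot\xi_1=X,\qquad\dot X=\hat p/m,\qquad\dot{\hat p}=-k(X+\nu\xi_1)-\hat p/m .$$
This linear system obeys (13) and (14) with $\Omega=0$. It is therefore exponentially stable, with Lyapunov function $|D|+\nu\|x\|$. On $[0,t_*]$ we conclude that
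$$|\xi_1|+|q|+|p|+|v|\le CR,\qquad F_2(t)=-k\nu q_2(0)\,t+O(R+t).$$

If $t_*$ were infinite, (5) would give $|\dot v|\to\infty$ with $v$ bounded, which is impossible. On the other hand, locked limit solutions stay locked. So $t_*\to\infty$ as $R\to\infty$, uniformly on $\mathcal K(R,N)$. Thus $|F_2(t_*)|\ge cRt_*$, which dominates the variables bounded above.

Arbitrarily soon after $t_*$, the function $\eta$ rises from zero. While it is positive, $\frac\varepsilon2\dot\eta=v(F_2+O(R))$, so $vF_2>0$. Taking $R'$ to be the integer nearest to $|F_2|/k$ proves (b).

*Step 7: Infinitely many cycles.*

Fix $\delta$ and $N$ from Step 6(a), and a small $c_1>0$. Let $\mathcal E_R$ be the set of initial states whose solutions meet $\mathcal B(R',N)$ at a time at most $2c_1R'$, for some integer $R'\ge R$.

Such a solution lies in $\mathcal B(R',2N)$ at the next multiple of $1/(2N)$. By Lemma 1 and (6), if $c_1$ is small enough and $R$ is large,
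$$|\mathcal E_R|\le\sum_{R'\ge R}CR'e^{2Cc_1R'-cR'}\le e^{-cR/2}. \tag{19}$$

Suppose $z(0)\notin\mathcal E_R$ and $z(s_0)\in\mathcal L(R_0,\delta)$, where $R_0\ge R$ is an integer and $s_0\le c_1R_0$. Applying Step 6 repeatedly gives times $s_n$ and integers $R_n$ with
$$z(s_n)\in\mathcal L(R_n,\delta),\qquad R_{n+1}\ge2R_n,\qquad s_{n+1}\le s_n+N+CR_{n+1}/R_n .$$
Indeed, these bounds imply $s_n+N\le c_1R_0+CR_n/R\le2c_1R_n$. This excludes the alternative $\mathcal B(R_n,N)$ at every stage. In the $n$th cycle, $|q_2|$ reaches $R_n/N$. Hence $z(0)\in\mathcal D$.

Finally, start within bounded distance of an elbow step of size $\pm R$. At time $R^{-3/4}$, equations (5) give $p=O(1)$, $|v|\asymp R^{1/4}$ and $vF_2>0$. For large $R$, the state then lies in $\mathcal L(\lceil R\rceil,\delta)$. Together with (19), this proves Theorem 1. $\square$

**Lemma 1.** For each $N$ there is $c>0$ such that $|\mathcal B(R,N)|\le e^{-cR}$ for all large $R$.

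*Proof.* Take two states in $\mathcal B(R,N)$ that differ only in $v$, by an amount $\Delta>0$. Let $\delta(t)$ be the difference of their elbow angles, so that $\delta(0)=0$ and $\dot\delta(0)=\Delta$. Let $\chi(t)$ be the distance between their components $(\xi,q_1,p)$.

While $\dot\delta\ge0$, (5) gives $\dot\chi\le C(\chi+\dot\delta+R\delta)$, and hence $\chi\le C(1+Rt)\delta$. On $|y|\le1/2$, the derivative with respect to $y$ of the expression for $\dot v$ is
$$p^2(b\cos y+O(\varepsilon))+O(R)\ge cR^2 .$$
Its other partial derivatives are $O(R)$. Therefore, on a short interval $[0,t_0]$ independent of $R$,
$$\ddot\delta\ge cR^2\delta-CR\dot\delta-CR(1+Rt)\delta\ge\tfrac c2R^2\delta-CR\dot\delta .$$
This inequality keeps $\dot\delta$ positive. By comparison, $\delta(t_0)\ge\Delta e^{c'R}$ for large $R$. Since $\delta(t_0)\le1$, each section of $\mathcal B(R,N)$ in the direction $v$ has diameter at most $e^{-c'R}$. The other five coordinates are $O(R)$, so Fubini's theorem completes the proof. $\square$

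**Lemma 2.** For a regular limit solution, $\eta$ does not vanish identically on any interval where $p\ne0$, $|F_1|\le2|p|$ and $\Theta_+\Theta_-\ne0$.

*Proof.* Suppose it does. By (11), $\Theta_++\Theta_-<0$, and we may assume $\Theta_-<0$. Fix a small $r>0$, and shrink the interval so that $\Theta_\pm$ vary by less than $r$.

Consider an approximating solution of amplitude $R$; here $o(\cdot)$ refers to $R\to\infty$. It has $\eta=o(R^2)$. Its motion alternates between *visits* to $|y|\le r$ and *swings* outside this zone. Each swing lasts $O(1/R)$. By regularity, each visit lasts $o(1)$.

During a visit, $Y=\varrho yv$ satisfies
$$\dot Y\ge c(v^2+R^2y^2)-C,$$
and $Y=O(r^2R)$. Thus $\int(v^2+R^2y^2)\,dt=O(r^2R)$ over the visit. Moreover,
$$\tfrac\varepsilon2\dot\eta=v(F_2-AF_1+Ap/m)+O(1+v^2+R^2y^2).$$
Since $\dot F$ and $\dot p$ are $O(R)$, integration by parts bounds the integral of the first term by $CrR$. So $\eta$ varies by at most $CrR$ during a visit. During a swing in direction $\varsigma$, (5) and (9) show that $\eta$ changes by $(4\pi R/\varepsilon)(\Theta_\varsigma+O(r))$.

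Let $\eta_i$ be the value at the start of the $i$th visit. If the elbow passes through, then $\eta_i\ge-CrR$. If it reverses, then $\eta_i\le CrR$. For small $r$, this has three consequences.

- If $\Theta_+<0$, a reversal is followed only by reversals.
- If $\Theta_+>0$, a passage in the positive direction is followed only by passages.
- A reversal that starts a negative swing is followed only by reversals, because $\Theta_-<0$ and $\Theta_++\Theta_-<0$.

The visits therefore form at most three runs, each consisting only of passages or only of reversals. Within a run, $\eta_{i+2}-\eta_i$ has a fixed sign and modulus at least $cR$. Hence at most $Cn$ visits have $|\eta_i|\le nR$, for each $n\ge1$. In particular, there are $o(R)$ visits, and the swings take total time $o(1)$.

During a visit with $|\eta_i|>R$, we have $\dot Y\ge c(Y^2+|\eta_i|)$. Such a visit lasts at most $C|\eta_i|^{-1/2}$. These visits take total time at most
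$$C\sum_{n\le o(R)}(nR)^{-1/2}=o(1).$$
The boundedly many remaining visits also take time $o(1)$. So the interval has length zero, a contradiction. $\square$

**Lemma 3.** In Step 5(d), $q_2(t_5)\ne0$.

*Proof.* Suppose $d_2(t_5)=0$. Since $d_2/D$ changes at rate $O(\nu)$, we have $t_5-t_4\ge c/\nu$. By homogeneity, take $D(t_5)=1$.

For $t_5-2\nu^{-1/2}\le t\le t_5$, we have $D=1+o(1)$ and $0\le d_2\le C\nu^{1/2}$, and (10) holds with $\varsigma=+1$. Write $\Theta=\Theta_+$. Combining (17) with $\dot F_2\le kd_2-kU/2$ shows that, on $[t_5-\nu^{-1/2},t_5]$,
$$U,\Theta=O(\varepsilon),\qquad p,F_1,d_1=1+O(\varepsilon).$$
We work on this last interval.

*The pendulum near its separatrix.* We have $1/\Omega\asymp\log(1/\eta)$ and $U=\int_0^\eta d\eta'/(2\Omega(\eta'))$. The range $|y|\le\sqrt\eta$ in the mean of $1/v$ shows that $1/\Omega(\eta/2)-1/\Omega(\eta)\ge c$. Hence
$$\eta\asymp U\Omega,\qquad U\le C_n\Omega^n\ \text{ for every }n,\qquad U\Omega-\eta/2\ge cU\Omega^2 . \tag{20}$$
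Since $\eta$ is homogeneous of degree two in $(U,p)$, we also have $\dot\eta/2=\Omega\dot U+O(U\Omega|\dot p|)$.

*A linear reference system.* Here $\Theta=F_2-\beta_0F_1-\sigma_1p$, with constants $\beta_0=O(\varepsilon)$ and $\sigma_1=\sigma+O(\varepsilon)$. For $w=(p,F_1,d_1,d_2)$, equations (7) and (10) take the form
$$\dot w=Pw+\mathbf b\,\Omega+O(U),\qquad\dot\Theta=\ell(w)-s\Omega+O(U).$$
The matrix $P$ is constant, $\ell$ is linear, $\mathbf b=O(\varepsilon)$ and $s=k+O(\varepsilon)$. The matrix $Q=P+\mathbf b\ell/s$ describes the formal motion with $U=\Theta=0$ and $\Omega=\ell(w)/s$.

At $\nu=0$, the last two rows of $Q$ vanish. Its upper left block is an $O(\varepsilon)$ perturbation of a matrix with characteristic polynomial $\mu^2+\mu+k$. So $Q$ has a uniformly stable fast invariant plane and a slow invariant plane on which $Q=O(\nu)$.

The slow plane is a graph over $d$, with $p,F_1=d_1+O(\varepsilon|w|)$. On it, $\dot q=d-\dot F/k=d+O(\nu|w|)$. Since $\dot d=-\nu\dot q$ and $F_2=\beta_0F_1+\sigma_1p$, it follows that on the slow plane
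$$Qw=-\nu w+O(\nu^2|w|),\qquad \frac{\ell(w)}s=d_2+\frac\nu k(\beta_0F_1+\sigma_1p)+O(\nu^2|w|). \tag{21}$$
Thus the reference motion still has positive elbow speed when $d_2=0$. We show that the actual motion cannot stop there either.

Put
$$\tilde w=w+\mathbf b\,\Theta/s,\qquad f=\ell(\tilde w),\qquad \Gamma=s\Omega-f,\qquad \Delta=\Theta-U .$$
Then
$$\dot{\tilde w}=Q\tilde w+O(|\Delta|+U),\qquad \dot U=\Delta/\varepsilon+O(U),\qquad\dot\Delta=-\Gamma-\Delta/\varepsilon+O(|\Delta|+U).$$
Also $|\dot p|\le C(|Q\tilde w|+|\Gamma|+|\Delta|+U)$. Let $w_f$ be the fast component of $\tilde w$, and set
$$\psi=|Q\tilde w|^2+|\ell(Q\tilde w)|,\qquad \chi=|w_f|+\nu^{1/2}.$$
We have $w_f=O(\varepsilon)$, and (21) gives $|f|+\psi\le C\chi$.

*An energy inequality.* For a large constant $\theta$, define
$$Z=\frac{\Delta^2}{2\varepsilon}+\frac{s\eta}2-fU+\theta\Delta U+\frac\theta2U^2 .$$
In $\dot Z$, the terms $\Gamma\Delta/\varepsilon$ cancel, as do the terms $\theta U\Delta/\varepsilon$. This leaves
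$$\dot Z\le-\frac{\Delta^2}{2\varepsilon^2}-\theta\,\Gamma U+CU\big(|\Gamma|+\Omega^2+\theta U+\psi\big).$$
By (20),
$$\Gamma U\ge Z+cU\Omega^2-\frac{\Delta^2}{2\varepsilon}-\theta\Delta U-\frac\theta2U^2 . \tag{22}$$

Let $C_0$ be a constant fixed below, depending only on $b$ and $\mathcal Z$. Since $f^2\le C(\Omega^2+|\Gamma|)$, we may replace $\psi$ by $(\psi-C_0f^2)_+$ in the bound on $\dot Z$, at the cost of enlarging $C$. For large $\theta$, write $-\theta\Gamma+C|\Gamma|=-r(t)\Gamma$ with $\theta/2\le r(t)\le2\theta$. Now apply (22), and use $U\le C\sqrt\varepsilon\,\Omega^2$. For large $\theta$, and then small $\varepsilon$, we obtain
$$\dot Z\le-r(t)Z-\Delta^2-U\Omega^2+CU(\psi-C_0f^2)_+ . \tag{23}$$

*Decay of the fast variables.* By (20), $U(C\chi-\Omega^2)\le C\chi^{24}$. Also $Z\ge\Delta^2/(4\varepsilon)+U(c\Omega-C\chi)$, so
$$\Delta^2+U^2\le C(Z_++\chi^{24}).$$
In an adapted norm, $\frac d{dt}|w_f|\le-c|w_f|+C(|\Delta|+U)$. Hence $\Lambda=Z_++|w_f|^4$ satisfies
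$$\dot\Lambda\le-c\Lambda+C\Lambda^2+C\nu^{12}.$$
Initially $\Lambda=O(\varepsilon)$. Therefore, on $[t_5-1,t_5]$,
$$|w_f|\le C\nu^3,\qquad|\Delta|+U\le C\nu^6,\qquad0\le d_2\le C\nu .$$
By (21), $c\nu\le f\le C\nu$ and $\psi\le C\nu^2$ there. For small $\nu$, these constants do not depend on $C_0$ or $\theta$. We choose $C_0$ so that these bounds imply $\psi\le C_0f^2$. The last term of (23) then vanishes on $[t_5-1,t_5]$.

*The contradiction.* Since $U(t_5)=0$, we have $Z(t_5)\ge0$. By (23), $Z\ge0$ on $[t_5-1,t_5]$.

Suppose $U$ vanished at an interior time. Then $\Theta=0$ there, by (10) and $U\ge0$, so $Z=0$. Inequality (23) would force $\Delta=U=0$ afterwards, although $\dot\Delta=f>0$. Hence $U>0$ on $(t_5-1,t_5)$.

On this interval, $Y=\Delta/(\varepsilon U)$ is finite. By (22) and $Z\ge0$,
$$\dot Y\le-\frac\Gamma{\varepsilon U}-Y^2+C_\varepsilon(1+|Y|)\le-\frac{Y^2}4+C_\varepsilon-\frac{c\,\Omega^2}U ,$$
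where $C_\varepsilon$ is independent of $\nu$. By (20), $\Omega^2/U\ge cU^{-1/2}\ge c\nu^{-3}$. Thus $\dot Y\le-Y^2/4-1/\nu$, and $Y$ blows up within time $2\pi\sqrt\nu<1$. This contradiction proves the lemma. $\square$

### 4.2 Proof of Theorem 2

Choose $K_1,\delta_1>0$, depending only on $\alpha$, so that the compact set
$$\mathcal A=\mathbb B_1\cap\{|\xi_2|\le K_1|\xi_1|,\ |k_i\xi_1|\ge\delta_1\}$$
has measure at least $(1-\alpha/2)|\mathbb B_1|$. In normalized variables, its states satisfy $|q|+|\dot q|\le C_2\nu|\xi_1|$, where $C_2$ does not depend on $\nu$.

*Step 1: Regular limit solutions starting in $\mathcal A$ are eventually locked.*

Normalize $\nu|\xi_1(0)|=1$. On $[0,3L]$, the energy inequality in (7) bounds $F$, $p$ and $\eta$ independently of $\nu$. Since $\dot\xi=-F/k-\nu\xi$, we have $\nu\xi=\nu\xi(0)+o(1)$ there. Also $d=\nu^2\xi+\nu F/k$ and $D=\nu^2\xi_1+O(\nu^2)$. Therefore
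$$|D|=(1+o(1))\nu,\qquad|d_2|\le(K_1+1)\nu+\nu|F_2|/k .$$

The constant $K_0$ of Step 3 can be chosen independently of $\nu$, so the solution is settled from time $L$ on. Apply Claim A on $[L,3L]$. Either the solution locks, or at some time $|F_2|<2(|d_2|+\sigma|D|)$. In the second case $h\le3(K_1+\sigma+2)|D|$ at that time, and Claim B applies. This use of Claim B is the only place where $\varepsilon$ must be small in terms of $\alpha$.

*Step 2: Most solutions lock with a nonzero error.*

The compactness argument of Step 6(a) now gives an $N_1$ with the following property for large $R$. A solution starting in $R\mathcal A$ and avoiding $\mathcal B(R,N_1)$ on $[0,N_1]$ satisfies the first three conditions defining $\mathcal K(R,N_1)$ at some integer time $n\le N_1$. By Lemma 1 and (6), the excluded initial states have exponentially small measure.

Again by (6), the initial states for which $|z(n)|\le N_1R$ and $|q_2(n)|<R/N_2$ at some integer $n\le N_1$ have measure at most $CR^6/N_2$. Choose $N_2\ge N_1$ so that this is less than $\alpha|\mathbb B_R|/2$.

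All remaining solutions from $R\mathcal A$ reach $\mathcal K(R,N_2)$. By Step 6(b), they then reach some $\mathcal L(R',\delta)$ with $R'\ge2R$, at a time at most $N_1+CR'/R\le c_1R'$. By Step 7, they diverge unless they start in $\mathcal E_R$. Hence
$$|\mathcal D\cap\mathbb B_R|\ge(1-\alpha)|\mathbb B_R|-Ce^{-cR}$$
for all large $R$. This proves Theorem 2. $\square$

## 5. Conclusion

For a planar two-link arm with a light, unbalanced forearm and a well-damped scalar PD pair, every sufficiently small integral gain makes most large initial states diverge. The bounded region in the semiglobal theory is therefore a property of the dynamics of a physical arm, and discarding a null set of initial states does not remove it. The proof does not decide what happens for heavy forearms, for shoulder damping ratios at most $1/\sqrt2$, or for integral gains that are not small.
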